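# Causal Inference for Combinatorial Experiments with an Unknown Analytic Link: Under Rich Heterogeneity, One Extra Combination Suffices

Claude

*Autonomous unpublished manuscript*

A platform that runs $m$ experiments can test only a few of the $2^m$ treatment combinations. Structured deep learning fills in the rest by postulating a link function, and its guarantees require that link to be right. We show that the link can be left unknown. Suppose that treatments shift a $q$-dimensional latent state additively, by user-specific amounts, and that the mean outcome is an unknown real-analytic function of this state and of $r$ further user-specific parameters. A user is then described by $d=r+q(m+1)$ numbers. Assume that no direction of the state is redundant, that these numbers obey no analytic relation across users, and that $m$ exceeds a threshold depending only on $(q,r)$. We prove that an explicit design with $d+1$ combinations identifies the effect of every combination for almost every user, and that no smaller design works for the whole class. A known link can already require $d$ combinations. The heterogeneity condition holds for generic smooth parameter functions of even one continuous covariate. Under different assumptions (finite smoothness, stable invertibility, a fixed-dimensional density condition, and overlap of latent states), we also obtain $\sqrt n$ inference on weighted average effects from $O(m)$ combinations, again without knowing the link.

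*Key words*: Combinatorial Experiments, Unknown Link Function, Nonparametric Identification, Debiased Machine Learning, Experimentation on Online Platforms

## 1. Introduction

Online platforms test changes one at a time and launch them together. Because treatments interact, adding up the individual effects can misstate the effect of a launch. Testing every combination is out of reach once there are more than a handful of treatments.

Ye et al. (2025) address this problem with debiased deep learning (DeDL). They pass user-specific parameters, learned by a neural network, through a prespecified link function such as a scaled sigmoid. They show that $m+2$ tested combinations then support inference on all $2^m$. Every conclusion about an untested combination, however, rests on the link. In their simulations, a sufficiently wrong link makes the debiased estimator worse than linear regression, and they note that the true link is hard to verify in practice.

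This leads to our research question: *If the link function is unknown, how many treatment combinations must be tested to learn the effects of all of them?*

One might expect the answer to be all of them. A nonparametric link has infinitely many degrees of freedom, and for a single typical user it can be bent to give any values at the untested combinations. But a platform has many different users, and one function must explain them all. We show that this requirement is restrictive enough to replace knowledge of the link. Our contributions are as follows.

**The exact number of combinations.** We allow the link to be any real-analytic function of a $q$-dimensional additive state, with no redundant direction, and of $r$ user-specific shape parameters. It need not be monotone, invertible, or generic. If users are richly heterogeneous and $m$ is above an explicit threshold, the minimum number of combinations is the number of user-level parameters plus one (Theorem 1). For the class that contains the preferred link of Ye et al., this number is $m+3$: the control, the $m$ individual tests, and two joint tests that each switch on half of the treatments.

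**Inference without the link.** We construct $\sqrt n$-consistent, asymptotically normal estimators from a somewhat larger design (Theorem 2). This result does not use analyticity. It requires smoothness, stable invertibility, sufficient variation in a fixed number of parameters, and a target population whose treated states stay within the range of baseline states. The variance is at most a constant, independent of $m$, times the variance factor of linear addition.

Section 2 reviews related work. Section 3 states the results, Section 4 applies them to specific links, and Section 5 discusses their limits. Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

**Structured deep learning.** Farrell et al. (2020) combine a known structural layer with nonparametric parameter functions and obtain inference by double machine learning (Chernozhukov et al. 2018). Ye et al. (2025), the closest work, give design conditions for combinatorial experiments under four known links. We keep their setting and treat the structural layer as unknown. Our debiasing weights use the minimum-variance and minimax balancing ideas of Zubizarreta (2015) and Hirshberg and Wager (2021). The new step is proving that suitable weights exist for an untested combination.

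**Extrapolation to new combinations.** Agarwal et al. (2023) rely on low rank and Fourier sparsity. Von Kügelgen et al. (2025) study additive latent shifts of a Gaussian state seen through an invertible decoder. Šola et al. (2026) use continuously varying doses and noise that enters inside ridge functions. Unknown links have also been identified from continuous regressors (Horowitz 2001, Jacho-Chávez et al. 2010). Here the treatments are binary, their effects are arbitrary across users, and only a scalar conditional mean is used. The idea that additivity determines a scale up to affine maps goes back to conjoint measurement and Pexider's equation (Luce and Tukey 1964, Aczél 1966). We use a vector form of it.

**Identification from few measurements.** Sontag (2002) and Amir et al. (2023) show that $2d+1$ generic analytic measurements determine $d$ parameters. Gesmundo et al. (2025) obtain $d+1$ for a fixed point of an algebraic variety. Cruickshank et al. (2023) study measurements with a combinatorial pattern. In these papers the measurement function is known. Ours is unknown, and our design is fixed in advance. Lemma 1 extends their dimension counting to equations with hidden variables.

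## 3. A Framework with an Unknown Link

### 3.1. The Setup

A user has covariates $X\in[0,1]^{d_X}$, receives a combination $T\in\{0,1\}^m$, and yields an outcome $Y$. The assignment is randomized independently of $X$. Its support $\mathcal D$ is the *design*, which always contains the control $0$. Write $\mu_t(x)$ for the mean potential outcome under $t$ given $X=x$. The data identify $\mu_t$ for $t\in\mathcal D$. We seek $\mu_t$ for all $t$, and hence every average treatment effect (ATE) $\mathbb E[\mu_t(X)-\mu_0(X)]$ and the best combination.

### 3.2. Specify the Data Generation Process

Fix $q\ge1$ and $r\ge0$. We assume

$$\mu_t(x)=g\Big(\lambda(x),\ \theta_0(x)+\sum_{j=1}^m t_j\theta_j(x)\Big),\qquad \lambda(x)\in\mathbb R^r,\quad \theta_j(x)\in\mathbb R^q. \tag{1}$$

The second argument of $g$ is the user's *state*, and $\lambda$ lets the shape of the response differ across users. Both $g$ and the parameter function $\vartheta=(\lambda,\theta_0,\dots,\theta_m)$ are unknown. The latter has $d=r+q(m+1)$ coordinates.

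Call a subset of $\mathbb R^N$ *thin* if it is covered by countably many real-analytic submanifolds of dimension less than $N$. Call a random vector *rich* if it falls in each thin set with probability zero.

**ASSUMPTION 1 (Link and Heterogeneity).**

*(a) The link $g$ is real-analytic on $\mathbb R^r\times\mathbb R^q$.*

*(b) For some $\lambda$, the gradients $\nabla_u g(\lambda,u)$, $u\in\mathbb R^q$, span $\mathbb R^q$.*

*(c) The vector $\vartheta(X)$ is rich.*

Any vector with a density is rich. Richness does not, however, require as many covariates as parameters.

**PROPOSITION 1 (Richness Is Generic).** *Let $X$ have a density on $[0,1]^{d_X}$, with $d_X\ge1$, and let $p\ge0$ be an integer. The functions $\vartheta\in C^p([0,1]^{d_X},\mathbb R^d)$ for which $\vartheta(X)$ is rich contain a countable intersection of dense open sets. In particular, they are dense.*

### 3.3. Design Stage: Identifiability

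Let $K=r+q(q-1)+1$ and suppose $m\ge q-1+3K$. Use the first $q-1$ treatments as *probes*, and put $P=\{0,e_1,\dots,e_{q-1}\}$, where $e_j$ is the $j$th unit vector. Partition the remaining treatments $J=\{q,\dots,m\}$ into groups $G_1,\dots,G_K$, each of size at least three. Define

$$\mathcal D^*=P\ \cup\ \{e_j+s: j\in J,\ s\in P\}\ \cup\ \Big\{\sum_{j\in G_i}e_j: 1\le i\le K\Big\}.$$

Thus each treatment in $J$ is tested alone and with each probe, and each group is tested once as a whole. The size of the design is $q+q(m-q+1)+K=d+1$.

**THEOREM 1 (One Extra Combination).** *Let $m\ge q-1+3K$.*

*(a) Suppose (1) and Assumption 1 hold, and let $\tilde g$ be any real-analytic function on $\mathbb R^r\times\mathbb R^q$. For almost every user $x$, any $\tilde\vartheta\in\mathbb R^d$ that satisfies*

$$\tilde g\Big(\tilde\lambda,\tilde\theta_0+\sum_j t_j\tilde\theta_j\Big)=\mu_t(x)$$

*for all $t\in\mathcal D^*$ satisfies it for all $t\in\{0,1\}^m$.*

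*(b) Let $X$ have a density. For every design with at most $d$ combinations, there are two models satisfying Assumption 1 that agree on the design and differ in some ATE. If the design has fewer than $d$ combinations, the two models can share the same link.*

*(c) Let $q=1$, let $g$ be real-analytic, and suppose that $\partial_ug(\lambda(X),\cdot)$ almost surely has no zero. Then the conclusion of (a) holds for the design made of the control, the $m$ individual tests, and any $r+1$ disjoint pairs. Only the vector of $\lambda$, $\theta_0$, and the $2r+2$ paired effects needs to be rich.*

Three remarks help to interpret the theorem. First, nothing is assumed about the rival model except its dimensions and the analyticity of its link. Any such model that fits $\mathcal D^*$ extrapolates correctly.

Second, heterogeneity is essential. Suppose there are finitely many user types and their states are all distinct. Adding to $g$ a polynomial that vanishes at the tested states then changes the untested responses at will, so all $2^m$ combinations must be tested.

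Third, the number of groups has a simple explanation. After matching a user's responses on $P$, a rival has $K-1$ free parameters left in its shape, baseline, and probes. Each group test that it passes by coincidence uses up one of them. At least one of the $K$ tests must therefore be passed identically, and this forces the rival's link to equal the user's true link up to an affine change of state.

**COROLLARY 1 (Consistency).** *In the setting of Theorem 1(a), suppose the data are i.i.d. from $\mathcal D^*$ and $Y$ is bounded. Consider a class of models that contains the truth. Suppose its links are analytic and form a compact set under locally uniform convergence, and its parameter functions form a compact subset of $C^0$. Then least squares over this class estimates every $\mu_t$ consistently in $L_2(X)$.*

### 3.4. Estimation and Inference Stage

Analytic continuation gives no useful rate. For inference we therefore drop Assumption 1 and impose quantitative conditions.

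**3.4.1. Specify the Design and the Model Class.** Use the first $k$ treatments as probes, with $m\ge k+2$. Write $t=(s,b)$ with $s\in\{0,1\}^k$ and $b=(b_{k+1},\dots,b_m)$. Put

$$\omega=(\lambda,\theta_1,\dots,\theta_k),\qquad u_b=\theta_0+\sum_{j>k}b_j\theta_j,\qquad V(\omega,u)=\Big(g\big(\lambda,u+\textstyle\sum_{l\le k} s_l\theta_l\big)\Big)_{s\in\{0,1\}^k}.$$

For a chosen set $P\subset\{0,1\}^k$, let $V^P$ be the corresponding subvector. Let $S=\{0,e_{k+1},e_{k+2},e_{k+1}+e_{k+2}\}$, and choose $B\subset\{0,1\}^{m-k}$ so that $S\cup B$ affinely spans $\mathbb R^{m-k}$. The design is

$$\mathcal D=(\{0,1\}^k\times S)\cup(P\times B).$$

If $B$ consists of the remaining individual tests, then $|\mathcal D|=2^{k+2}+|P|(m-k-2)$.

A user receives $b\in S\cup B$ with probability $\nu(b)>0$, where $\nu\ge1/8$ on $S$, and then a uniformly drawn admissible $s$. For a target $b$, fix an affine representation $b=\sum_{b'\in S\cup B}c_{b'}b'$ with $\sum c_{b'}=1$, and set

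$$Q(b)=\sum_{b'}c_{b'}^2/\nu(b').$$

This is the variance factor of linear addition, which combines the arm means with coefficients $c_{b'}$.

Fix a constant $L$, an integer $p\ge\max(3d_X,10)$, and compact boxes $\Omega$ and $U$. All boxes have nonempty interior.

**ASSUMPTION 2 (Smoothness and Stable Invertibility).** *The truth belongs to the class $\mathcal M$ of models $\eta=(g,\vartheta)$ with the following properties.*

*(a) The functions $g$, $\omega(\cdot)$, and all $u_b(\cdot)$ have $C^p$ norm at most $L$, and $(\omega(x),u_b(x))\in\Omega\times U$ for all $x$ and $b$.*

*(b) Some map $R$ on $\mathbb R^{2^k}$ with $C^p$ norm at most $L$ satisfies $R\circ V=\mathrm{id}$ on $\Omega\times U$.*

*(c) On $\Omega\times U$, we have $|V^P(\omega,u)-V^P(\omega,u')|\ge|u-u'|/L$.*

Parts (b) and (c) say that the parameters could be recovered stably if the link were known. They play the role of the curvature condition of Farrell et al. (2020). The map $R$ depends on the model and is unknown.

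For a known weight $w$ with $0\le w\le L$, our target is

$$\tau(t)=\mathbb E[H(X)],\qquad H=w\cdot(\mu_t-\mu_0).$$

**ASSUMPTION 3 (Variation and Overlap).** *The observations are i.i.d., $|Y|\le L$, and $X$ has a density bounded above and away from zero. There are compact boxes $\Omega_0,U_0$ and a number $h>0$ such that the following hold.*

*(a) The law of $(\omega,\theta_0,\theta_{k+1},\theta_{k+2})(X)$ dominates $1/L$ times Lebesgue measure on $Z=\Omega_0\times Z_0$, where*

$$Z_0=\{(u,a,a'):\ |a|,|a'|\le h\ \text{ and }\ u,\ u+a,\ u+a',\ u+a+a'\in U_0\}.$$

*(b) For every $b$, we have $(\omega(x),u_b(x))\in\Omega_0\times U_0$ whenever $w(x)>0$. Under the measure $w\,d\mathbb P_X$, this vector has a density bounded by $L$.*

Part (b) asks that a treated target user occupy a state that some untreated user already occupies. It does not ask that $t$ ever be assigned.

**3.4.2. Construct the Debiasing Term.** A superscript $\eta$ denotes a quantity computed under the model $\eta$ and the true covariate law. The next result says that, to first order, the error at an untested combination is a weighted average of errors at tested ones.

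**PROPOSITION 2 (Linear Representation).** *Suppose Assumptions 2 and 3 hold, and fix $t=(s,b)$. There is a bounded function $\alpha$ with $\mathbb E[\alpha(X,T)^2]\le CQ(b)$, where $C$ depends only on $(q,r,k,L,h,\Omega_0,U_0)$, that has the following property. As $\delta\to0$, uniformly over $\eta\in\mathcal M$ with $\max_{t'\in\mathcal D}\|\mu^\eta_{t'}-\mu_{t'}\|_\infty\le\delta$,*

$$\tau^\eta(t)-\tau(t)=\mathbb E\big[\alpha(X,T)(\mu^\eta_T-\mu_T)(X)\big]+O(\delta^{3/2}),\qquad \|H^\eta-H\|_\infty=O(\delta^{4/5}).$$

We do not need a formula for $\alpha$, because weights at least as good can be found by balancing. Let $\|\cdot\|_{\mathcal D}$ be the sum of the $L_2(dx)$ norms over the tested combinations.

**Algorithm 1 (Debiasing with an Unknown Link).**

1. *(Splitting)* Divide the data into three folds of size $n$. Write $\mathbb E_2$ and $\mathbb E_3$ for averages over the last two.
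2. *(Training)* On the first fold, fit $\hat\eta\in\mathcal M$ with $\|\hat\mu-\mu\|_{\mathcal D}=o_p(n^{-2/5})$. Set $\mathcal C=\{\eta\in\mathcal M:\|\mu^\eta-\hat\mu\|_{\mathcal D}\le n^{-2/5}\}$.
3. *(Balancing)* On the second fold, minimize $\sum_i\gamma_i^2$ subject to $|\gamma_i|\le\log n$ and
$$\sup_{\eta\in\mathcal C}\Big|\mathbb E_2\big[(H^\eta-\hat H)(X)-\gamma\,(\mu^\eta_T-\hat\mu_T)(X)\big]\Big|\le\frac1{\sqrt n\log n}.$$
Take $\gamma=0$ if the constraints cannot be met.
4. *(Estimation)* Report
$$\hat\tau(t)=\mathbb E_3[\hat H]+\mathbb E_2[\gamma(Y-\hat\mu_T(X))],\qquad \hat\Psi(t)=\mathbb E_3[(\hat H-\mathbb E_3\hat H)^2]+\mathbb E_2[\gamma^2(Y-\hat\mu_T(X))^2].$$

Least squares over $\mathcal M$ meets the training requirement. The regression functions lie in a $C^p$ ball, so its rate is $n^{-p/(2p+d_X)}\le n^{-3/7}$ (van der Vaart and Wellner 1996, Section 3.4).

**THEOREM 2 (Asymptotic Normality).** *Suppose Assumptions 2 and 3 hold, with $m$ fixed and $n\to\infty$.*

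*(a) For every $t=(s,b)$, we have $\hat\tau(t)-\tau(t)=O_p(n^{-1/2})$ and $\hat\Psi(t)\le CQ(b)+o_p(1)$, where $C$ depends only on $(q,r,k,L,h,\Omega_0,U_0)$. If $\operatorname{Var}H(X)>0$, then*

$$\sqrt n\,\hat\Psi(t)^{-1/2}\big(\hat\tau(t)-\tau(t)\big)\to_d\mathcal N(0,1).$$

*(b) If $\tau$ has a unique maximizer, then $\arg\max_t\hat\tau(t)$ equals it with probability tending to one.*

Suppose half of the traffic is spread evenly over $B$. Individual tests then give $Q(b)=O(m^2)$. A Hadamard design with $N\le2m$ rows allows $\sum c_{b'}^2=(m-k+1)/N$, so that $Q(b)\le2(m+1)$ for every $b$.

## 4. Application to Specific Link Functions

Table 1 lists four model classes, each indexed by a familiar member. Here $\sigma$ is the logistic function. The first two rows contain links proposed by Ye et al. (2025). The last two allow users with the same covariates to belong to different unobserved classes.

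**Table 1. Number of Tested Combinations When the Link Is Unknown**

| A member of the class | $(q,r)$ | Identification (Theorem 1) | Inference (Theorem 2) |
|---|---|---|---|
| Standard sigmoid $\sigma(u)$ or multiplicative $e^u$ | $(1,0)$ | $m+2$ | $m+2$ |
| Generalized sigmoid II, $\lambda\sigma(u)$ | $(1,1)$ | $m+3$ | $m+12$ |
| Two multiplicative classes, $e^{u_1}+e^{u_2}$ | $(2,0)$ | $2m+3$ | $2m+22$ |
| $q$ sigmoid classes, $\sum_i\lambda_i\sigma(u_i)$ | $(q,q)$ | $q(m+2)+1$ | not verified |

The identification column covers every model with these dimensions that satisfies Assumption 1. The inference column requires Assumptions 2 and 3. Appendix A.6 verifies the invertibility conditions for the displayed links, on suitable boxes, and for all smooth links $C^1$-close to them.

In the first row, $\mathcal D^*$ consists of the control, the individual tests, and one test of all treatments together. This is the design that Ye et al. describe as current practice.

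## 5. Key Checkpoints and Limitations

**Latent additivity remains an assumption.** We remove the functional form of the link, but we keep (1) and take the dimensions $(q,r)$ as given.

**Richness is qualitative.** When $d_X<d$, it holds for generic smooth parameter functions but fails for piecewise analytic ones. Theorem 1(c) and Theorem 2 avoid this issue for large $m$, because they need joint variation in only a fixed number of parameters. For the generalized sigmoid class, that number is six.

**Inference asks for more.** Theorem 2 requires more smoothness than the known-link theory. Its overlap condition may require $w$ to exclude users with extreme baselines. We do not prove semiparametric efficiency, a polynomial running time, or a $\sqrt n$ rate on the minimal design in general, and we report no empirical study.

## 6. Conclusion

With an additive latent state, an analytic link, and rich heterogeneity, ignorance of the link raises the worst-case number of tested combinations by at most one. Under quantitative conditions, $\sqrt n$ inference also survives without the link. Two natural next steps are to attain that rate with exactly $d+1$ combinations and to choose the latent dimension from the data.

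## Appendix A: Technical Details

### A.1. A Witness Lemma with Hidden Variables

We use three elementary facts.

(F1) The zero set of a nonzero analytic function $\phi$ on a connected open set is thin. Indeed, each zero has finite order, so it lies on one of the hypersurfaces $\{\partial^\beta\phi=0,\ \nabla\partial^\beta\phi\ne0\}$.

(F2) Given finitely many analytic maps on an analytic manifold, the zero set of any analytic map $F$ is a countable union of analytic submanifolds on which each given map has constant rank. To see this, work in a connected chart and induct on dimension. If $F\not\equiv0$, apply the induction hypothesis to the hypersurfaces from (F1). If $F\equiv0$, keep the open set where all ranks are maximal and treat its complement by (F1) in the same way.

(F3) An analytic map into $\mathbb R^N$ of constant rank less than $N$ has a thin image, by the rank theorem.

Richness is preserved under analytic diffeomorphisms and under passage to a subvector.

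Consider analytic equations on Euclidean spaces,

$$F_0(\omega,y)=0,\qquad F_i(\omega,y,a_i,z_i)=0\quad(1\le i\le K). \tag{2}$$

Say that block $i$ of a solution is *movable* if there is an analytic map $z(\cdot)$ near $a_i$ with $z(a_i)=z_i$ and $F_i(\omega,y,a,z(a))=0$ for all $a$ near $a_i$. The variables $\omega$ and $y$ are held fixed.

**LEMMA 1.** *For $(\omega,a_1,\dots,a_K)$ outside a thin set, every solution of (2) with $\dim\ker D_yF_0\le K-1$ has a movable block. In particular, for a single equation $F(\omega,a,z)=0$, every solution is movable when $(\omega,a)$ is outside a thin set.*

*Proof.* Let $\ell=\dim\omega$ and $n_i=\dim a_i$. By (F2), decompose $\{F_i=0\}$ into pieces on which the projections to $(\omega,y)$ and to $(\omega,y,a_i)$ have constant rank. The difference of the two ranks is the rank of $a_i$ along the fibers of the first projection. If it equals $n_i$, then $a_i$ is a submersion on each fiber, and every point of the piece is movable. Otherwise, call the piece *stiff*.

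A solution with no movable block lies in a stiff piece $N_i$ for each $i$. Fix one of the countably many choices of $(N_1,\dots,N_K)$. The corresponding solutions form an analytic zero set in $N_1\times\dots\times N_K$, defined by $F_0=0$ and by equality of the copies of $(\omega,y)$. Decompose this set into pieces on which the projection to $(\omega,a_1,\dots,a_K)$ has constant rank.

Take a piece containing a point with $\dim\ker D_yF_0\le K-1$. On its tangent space at that point, the differential of $(\omega,y)$ has rank at most $\ell+K-1$. On the kernel of this differential, the differential of $a_i$ has rank at most $n_i-1$, by stiffness. The projection therefore has rank at most

$$\ell+K-1+\sum_i(n_i-1)<\ell+\sum_in_i.$$

Its image is thin by (F3). The last assertion is the case $K=1$ with no $y$. □

### A.2. Proofs of Theorem 1 and Corollary 1

**Part (a).** For a user with parameter $\vartheta$, write $f=g(\lambda,\cdot)$, $u_0=\theta_0$, and $u_j=\theta_0+\theta_j$ for $j\in J$. In this subsection, let

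$$V(u)=\big(f(u),f(u+\theta_1),\dots,f(u+\theta_{q-1})\big)\in\mathbb R^q.$$

Tildes denote the same objects for the rival $(\tilde g,\tilde\vartheta)$. Agreement on $\mathcal D^*$ means

$$V(u_j)=\tilde V(\tilde u_j)\quad(j\in\{0\}\cup J),\qquad f\Big(\theta_0+\sum_{j\in G_i}\theta_j\Big)=\tilde f\Big(\tilde\theta_0+\sum_{j\in G_i}\tilde\theta_j\Big)\quad(i\le K). \tag{3}$$

By Assumption 1(b), $\det DV(u_j)$ is a nonzero analytic function of $\vartheta$. By (F1) and richness, all $DV(u_j)$ are almost surely invertible. It follows that

$$\text{the gradients of } f \text{ over any nonempty open set span }\mathbb R^q, \tag{4}$$

because a directional derivative that vanishes on an open set vanishes everywhere.

We apply Lemma 1 three times. Each exceptional set depends only on $(g,\tilde g)$ and has probability zero. Fix a user outside these sets and any solution $\tilde\vartheta$ of (3). A *period* of $f$ is a vector $c$ with $f(\cdot+c)=f$. The periods form an additive group.

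*Step 1 (Freeze the rival's shape, baseline, and probes).* Let $y=(\tilde\lambda,\tilde\theta_0,\dots,\tilde\theta_{q-1})\in\mathbb R^{r+q^2}$ and $F_0=\tilde V(\tilde\theta_0)-V(\theta_0)$. Apply the single-equation case of Lemma 1 to $F_0$, with $\omega=(\lambda,\theta_1,\dots,\theta_{q-1})$, $a=\theta_0$, and hidden variable $y$. Differentiating along the resulting map $y(\theta_0)$ gives $DV(\theta_0)=D_yF_0\cdot Dy$. Hence $D_yF_0$ has rank $q$, and its kernel has dimension $r+q^2-q=K-1$.

Now apply the full lemma with $\omega=(\lambda,\theta_0,\dots,\theta_{q-1})$, $a_i=(\theta_j)_{j\in G_i}$, and $z_i=(\tilde\theta_j)_{j\in G_i}$. Here $F_i$ collects the equations of (3) that involve $G_i$. Some group $G$ is movable. So there are analytic maps $z_j$ such that, for all $a=(a_j)_{j\in G}$ near $(\theta_j)_{j\in G}$,

$$V(\theta_0+a_j)=\tilde V(\tilde\theta_0+z_j(a)),\qquad f\Big(\theta_0+\sum_{j\in G}a_j\Big)=\tilde f\Big(\tilde\theta_0+\sum_{j\in G}z_j(a)\Big). \tag{5}$$

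*Step 2 (Recover the link).* Differentiating the first identity in $a_j$ shows that $D\tilde V(\tilde u_j)$ is invertible. Therefore $z_j(a)=\phi_j(a_j)$ for a local diffeomorphism $\phi_j$. Differentiating the second identity gives

$$D\phi_j(a_j)^{-\top}\,\nabla f\Big(\theta_0+\sum_i a_i\Big)=\nabla\tilde f\Big(\tilde\theta_0+\sum_i\phi_i(a_i)\Big).$$

The right side does not depend on $j$. For distinct $j,j'\in G$, we obtain

$$\big[D\phi_j(a_j)^{-\top}-D\phi_{j'}(a_{j'})^{-\top}\big]\,\nabla f\Big(\theta_0+\sum_i a_i\Big)=0. \tag{6}$$

Vary the effect of a third member of $G$. This leaves the bracket unchanged, so (4) forces it to vanish. Since $a_j$ and $a_{j'}$ vary independently, $D\phi_j$ is a constant invertible matrix $M$.

By (5), $V=\tilde V\circ\kappa$ near $u_j$ for an affine map $\kappa$ with linear part $M$. By analyticity this holds on all of $\mathbb R^q$. Its first coordinate says that $f=\tilde f\circ\kappa$. Its other coordinates say that $M^{-1}\tilde\theta_l-\theta_l$ is a period of $f$ for each probe $l$. Define

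$$\theta_0'=\kappa^{-1}(\tilde\theta_0),\qquad\theta'_l=\theta_l\quad(1\le l<q),\qquad\theta_j'=M^{-1}\tilde\theta_j\quad(j\in J).$$

The rival's response to every $t$ then equals $f(\theta_0'+\sum_jt_j\theta_j')$.

*Step 3 (Recover the effects).* Put $u_0'=\theta_0'$ and $u_j'=\theta_0'+\theta_j'$. For a group $G$, put $u_G=u_0+\sum_{j\in G}(u_j-u_0)$, and define $u'_G$ likewise. System (3) becomes

$$V(u_j)=V(u_j')\quad(j\in\{0\}\cup J),\qquad f(u_{G_i})=f(u'_{G_i})\quad(i\le K).$$

Apply the single-equation case of Lemma 1 to this whole system, with $\omega=(\lambda,\theta_1,\dots,\theta_{q-1})$, $a=(u_j)_j$, and $z=(u_j')_j$. The solution is movable. As in Step 2, it has the form $u_j'=\psi_j(u_j)$ for local diffeomorphisms $\psi_j$.

Let $j\in G$. Differentiate the equation for $G$ in $u_j$, and then in $u_0$, where the factor $1-|G|$ cancels. This gives

$$D\psi_j(u_j)^{-\top}\nabla f(u_G)=\nabla f(u_G')=D\psi_0(u_0)^{-\top}\nabla f(u_G).$$

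Varying another member of $G$ and using (4) yields $D\psi_j(u_j)=D\psi_0(u_0)$. Thus all the $\psi_j$ are affine, with one common invertible linear part $N$. By analyticity, $V\circ\psi_j=V$ on $\mathbb R^q$.

Since $f\circ\psi_j=f\circ\psi_0$, the constant $\psi_j-\psi_0$ is a period. This constant equals $\theta_j'-N\theta_j$. For a probe $l$, the identity $V\circ\psi_0=V$ gives

$$f(\psi_0(u)+\theta_l)=f(u+\theta_l)=f(\psi_0(u)+N\theta_l),$$

so $\theta_l'-N\theta_l$ is also a period. Consequently, for every $t$,

$$f\Big(\theta_0'+\sum_jt_j\theta_j'\Big)=f\Big(\psi_0\Big(\theta_0+\sum_jt_j\theta_j\Big)\Big)=f\Big(\theta_0+\sum_jt_j\theta_j\Big).$$

This proves (a).

**Part (b).** Since $K\ge\max(q,r+1)$ and $m\ge3K$, we have $d+1\le m(m+2)/3<2^m$. Choose a parameter $\vartheta^\circ$ whose $2^m$ states are distinct. A polynomial can have any prescribed values and gradients at finitely many distinct points.

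The Hamming balls of radius one about $e_{2i-1}+e_{2i}$, for $1\le i\le q$, are disjoint, and each is an affine basis of $\mathbb R^m$. Choose a polynomial $g$ whose gradient at the states of the $i$th ball is the $i$th coordinate vector in $u$. At $r$ further states, let its gradients be the coordinate vectors in $\lambda$. Then $g$ satisfies Assumption 1(b), and the map from $\vartheta$ to all $2^m$ responses has rank $d$ at $\vartheta^\circ$. Let $O$ be a neighborhood on which this rank persists and the states remain distinct. Let $\Gamma$ map $\vartheta$ to the tested responses.

Suppose first that $\Gamma$ has rank less than $d$ throughout $O$, as it must if $|\mathcal D|<d$. Near a point of maximal rank, there are analytic coordinates in which $\Gamma$ does not depend on the last coordinate. Some untested response has a nonzero derivative in that coordinate. Let $\Xi$ be a small translation of it, and let $\tilde g=g$.

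Otherwise, $|\mathcal D|=d$ and $\Gamma$ is a local diffeomorphism at some $\vartheta^1\in O$. Add to $g$ a polynomial whose value and gradient vanish at the tested states of $\vartheta^1$ and which equals one at an untested state. Call the result $\tilde g$. Its map $\tilde\Gamma$ has the same value and derivative as $\Gamma$ at $\vartheta^1$. Since this derivative is invertible, $\tilde g$ satisfies Assumption 1(b). Let $\Xi=\tilde\Gamma^{-1}\circ\Gamma$.

In both cases, $\Xi$ is an analytic diffeomorphism on a small ball. On that ball, $(g,\vartheta)$ and $(\tilde g,\Xi(\vartheta))$ agree on $\mathcal D$, and their responses to some $t$ differ with a constant sign. By Proposition 1, there is a rich $\vartheta(X)$ with values in the ball. Then $\Xi(\vartheta(X))$ is rich too. Since $0\in\mathcal D$, the two ATEs of $t$ differ.

**Part (c).** Run Steps 1 and 2 with the pairs as groups. These steps apply Lemma 1 only to the coordinates assumed to be rich. A third group member is unnecessary in (6), because $f'$ never vanishes. Finally, $V=f$ is injective, so $u_j'=u_j$ for all $j$. □

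*Proof of Corollary 1.* The regression functions form a compact set in the uniform norm. The uniform law of large numbers therefore makes least squares consistent on $\mathcal D^*$. Fix $\epsilon>0$. The models with $L_2(X)$ error at least $\epsilon$ at some $t$ form a compact set. By Theorem 1(a), their error on $\mathcal D^*$ is positive, hence bounded away from zero. The estimator avoids this set with probability tending to one. □

### A.3. Proof of Proposition 1

It suffices to treat Lebesgue measure on $[0,1]^{d_X}$. Fix an integer $s>pd$. Every thin set is covered by countably many graphs $\{\xi:\xi_i=\phi(\xi_{-i}),\ \xi_{-i}\in I\}$, where $I$ is a closed rational box and $\phi\in C^s(I)$.

Fix $i$, $I$, and a rational $\delta>0$. Let $\mathcal F$ be the uniform closure of a ball of integer radius in $C^s(I)$. It is compact, and its $\epsilon$-entropy is $O(\epsilon^{-d/s})$ (Kolmogorov and Tikhomirov 1959). Let $\mathcal E$ consist of the functions $\vartheta$ that map a set of measure at least $\delta$ into the graph of some $\phi\in\mathcal F$. There are countably many such sets $\mathcal E$. Each is closed, by compactness of $\mathcal F$ and the reverse Fatou lemma. It remains to show that each has empty interior.

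Let $\chi$ be smooth, positive on $(0,1)$, and zero elsewhere. Given $\vartheta$ and $\rho>0$, add to $\vartheta_i$ the function

$$\rho\,n^{-p}\sum_{j=0}^{n-1}\varsigma_j\,\chi(nx_1-j),$$

where the $\varsigma_j$ are independent and uniform on $[-1,1]$. Its $C^p$ norm is $O(\rho)$, uniformly in $n$. Choose $\chi_0>0$ so that $\{\chi<\chi_0\}\cap(0,1)$ has measure at most $\delta/4$, and put $\epsilon=\delta\rho\chi_0n^{-p}/4$.

For a fixed $\phi$, consider the set of $x$ with $\vartheta_{-i}(x)\in I$ at which the perturbed coordinate is within $\epsilon$ of $\phi(\vartheta_{-i}(x))$. Its measure is a sum of $n$ independent terms in $[0,1/n]$, with total mean at most $\delta/2$. By Hoeffding's inequality, it reaches $\delta$ with probability at most $e^{-n\delta^2/2}$. An $\epsilon$-net of $\mathcal F$ has $\exp(O(n^{pd/s}))=e^{o(n)}$ elements. For large $n$, a union bound shows that some perturbation lies outside $\mathcal E$. Baire's theorem completes the proof. □

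### A.4. Proof of Proposition 2

We use the standard interpolation inequalities on a compact convex body in $\mathbb R^N$ (Adams and Fournier 2003, Chapter 5). If $\|\phi\|_{C^p}$ is bounded, then

$$\|\phi\|_{C^j}\lesssim\|\phi\|_\infty^{1-j/p}\quad(j\le p),\qquad\|\phi\|_\infty\lesssim\|\phi\|_2^{2p/(2p+N)}. \tag{7}$$

Write $\Delta_a\phi(u)=\phi(u+a)-\phi(u)$. Let $\Pi_0$ and $\Pi_1$ be the least-squares projections onto constant and affine functions on $U_0$. Both are bounded on $L_1(U_0)$. The following inequality is of Whitney type.

**LEMMA 2.** *There is a constant $C=C(U_0,h)$ such that, for all $\phi\in L_1(U_0)$,*

$$\|\phi-\Pi_0\phi\|_1\le C\int_{Z_0}|\Delta_a\phi(u)|,\qquad\|\phi-\Pi_1\phi\|_1\le C\int_{Z_0}|\Delta_a\Delta_{a'}\phi(u)|.$$

*Moreover, the section of $Z_0$ at each $u\in U_0$ has measure at least $1/C$.*

*Proof.* Let $\xi,\xi'$ be independent, with a smooth density compactly supported inside $U_0$. Put $a=\epsilon(\xi-u)$ and $a'=\epsilon(\xi'-u)$, where $\epsilon=\min(1/2,h/\operatorname{diam}U_0)$. By convexity, $(u,a,a')\in Z_0$. The density of $(a,a')$ is bounded uniformly in $u$, which proves the last claim.

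Averaging the identity

$$\phi(u)=\Delta_a\Delta_{a'}\phi(u)+\phi(u+a)+\phi(u+a')-\phi(u+a+a')$$

gives $\|\phi-\mathcal K\phi\|_1\le C\int_{Z_0}|\Delta_a\Delta_{a'}\phi|$. Here $\mathcal K$ is an integral operator with a smooth kernel, so it is compact on $L_1$.

If the second inequality failed, there would be functions $\phi_n$ with $\|\phi_n\|_1=1$ and $\Pi_1\phi_n=0$ whose second differences tend to zero in $L_1(Z_0)$. A subsequence would converge to some $\phi=\mathcal K\phi$. This limit is smooth and has zero second differences, so it is affine. Then $\phi=\Pi_1\phi=0$, a contradiction. The first inequality follows in the same way from $\phi(u)=\phi(u+a)-\Delta_a\phi(u)$. □

We return to the notation of Section 3.4. Superscripts 1 and 2 denote the $\omega$ and $u$ components of a vector. Call $x$ a *reference user* if $(\omega,\theta_0,\theta_{k+1},\theta_{k+2})(x)\in Z$. This map has a compact image that contains a dense subset of $Z$, so every point of $Z$ is attained.

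Call a pair $(x,b)$ *covered* if $w(x)>0$, or if $x$ is a reference user and $b\in S$. A *tangent family* is a family, defined on covered pairs, of the form

$$v_b(x)=E(\omega(x),u_b(x))+DV(\omega(x),u_b(x))\,\zeta_b(x), \tag{8}$$

where $E$ and $\zeta$ are bounded and measurable, $\zeta^1$ does not depend on $b$, and $\zeta^2_b$ is affine in $b$.

Let tildes denote a model in $\mathcal M$ within $\delta$ of the truth on $\mathcal D$, and put $\epsilon=\delta^{4/5}$. Steps 1 and 2 show that its errors nearly form a tangent family. Steps 3 and 4 construct $\alpha$. Constants in $O(\cdot)$ may depend on $m$, but constants written $C$ do not.

*Step 1 (Align the two models).* Let $\kappa=\tilde R\circ V$, which is bounded in $C^p$. For $b\in S$, all coordinates of $V$ are tested, so

$$(\tilde\omega(x),\tilde u_b(x))=\kappa(\omega(x),u_b(x))+O(\delta). \tag{9}$$

Now $\tilde\omega$ does not depend on $b$, and $\tilde u_b$ is affine in $b$. Hence $\Delta_a\kappa^1$ and $\Delta_a\Delta_{a'}\kappa^2$ are $O(\delta)$ on the convex body $Z$. By (7) and $p\ge10$, their derivatives up to order two are $O(\epsilon)$. Evaluating at $a=a'=0$ gives $D_u\kappa^1=O(\epsilon)$ and $D_u^2\kappa^2=O(\epsilon)$ on $\Omega_0\times U_0$.

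Fix $u^\circ\in U_0$ and define

$$\Lambda(\omega,u)=\big(\kappa^1(\omega,u^\circ),\ \kappa^2(\omega,u^\circ)+D_u\kappa^2(\omega,u^\circ)(u-u^\circ)\big),\qquad E=\tilde V\circ\Lambda-V.$$

Then $\Lambda=\kappa+O(\epsilon)$. Each point of $\Omega_0\times U_0$ equals $(\omega,\theta_0)$ for some user, so (9) with $b=0$ gives $E=O(\epsilon)$. Since $E$ is bounded in $C^{p-1}$, (7) gives $DE=O(\epsilon^{8/9})$. Finally,

$$DR(V)\,D\tilde V(\Lambda)\,D\Lambda=DR(V)(DV+DE)=I+o(1).$$

Thus the square matrix $D\Lambda$ has a bounded inverse for small $\delta$.

*Step 2 (Linearize).* Put $\rho_b=(\tilde\omega,\tilde u_b)-\Lambda(\omega,u_b)$. Its first component does not depend on $b$, and its second is affine in $b$. By (9), $\rho_b=O(\epsilon)$ on covered pairs with $b\in S$.

Let $w(x)>0$ and $b\in B$. Choose a user $x'$ with $(\omega,\theta_0)(x')=(\omega,u_b)(x)$. Then $\tilde\omega(x')=\tilde\omega(x)+O(\epsilon)$, because both are within $O(\epsilon)$ of $\Lambda^1$. Also, $\tilde V^P(\tilde\omega(x'),\tilde\theta_0(x'))$ and $\tilde V^P(\tilde\omega(x),\tilde u_b(x))$ are within $O(\delta)$ of the same true vector. Assumption 2(c) gives $\tilde u_b(x)=\tilde\theta_0(x')+O(\epsilon)$, so $\rho_b(x)=O(\epsilon)$. Since $S\cup B$ affinely spans, this bound holds on all covered pairs.

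Set $\zeta_b=D\Lambda(\omega,u_b)^{-1}\rho_b$. The matrix $D\Lambda$ is block lower triangular. Its diagonal blocks do not depend on $u$, and its lower block is affine in $u$. Hence $\zeta^1$ does not depend on $b$, and $\zeta^2_b$ is affine in $b$. Taylor's theorem and the identity $D\tilde V(\Lambda)D\Lambda=DV+DE$ give

$$\tilde V(\tilde\omega,\tilde u_b)-V(\omega,u_b)=E+DV\zeta_b+O(\epsilon^{17/9}) \tag{10}$$

on covered pairs. The right side is $O(\epsilon)$, which proves the bound on $H^\eta-H$. The remainder is $O(\delta^{3/2})$, because $68/45>3/2$.

*Step 3 (Eliminate the user parameters).* Consider any tangent family (8), and fix the target $(s,b)$. For a user with $w(x)>0$, write $\bar v_{b'}=v_{b'}-E(\omega,u_{b'})=DV\zeta_{b'}$. Assumption 2 gives

$$\zeta^1=[DR\,\bar v_0]^1,\qquad\zeta^2_{b'}=(D_uV^P)^{+}\big(\bar v^P_{b'}-D_\omega V^P\zeta^1\big),$$

where derivatives are evaluated at the corresponding true states and the left inverse $(D_uV^P)^+$ has norm at most $L$. Substituting $\zeta_b^2=\sum c_{b'}\zeta^2_{b'}$ into (8) yields

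$$(v_b)_s=\sum_{b'\in S\cup B}\langle A_{b'}(x),v_{b'}\rangle+\Big[E_s(\omega,u_b)-\sum_{b'\in S\cup B}\langle A_{b'}(x),E(\omega,u_{b'})\rangle\Big]. \tag{11}$$

The vectors $A_{b'}$ depend only on the truth and are supported on tested coordinates. They satisfy $|A_{b'}|\le C|c_{b'}|$ for $b'\ne0$ and $|A_0|\le C\sum|c_{b'}|$. By Cauchy–Schwarz, $1\le\sum|c_{b'}|\le\sqrt{Q(b)}$.

Multiply (11) by $w$ and take expectations. By inverse probability weighting, the first sum equals $\mathbb E[\alpha_1(X,T)v_T(X)]$, where $v_{(s',b')}$ means $(v_{b'})_{s'}$. Here $\alpha_1$ is bounded, and $\mathbb E\alpha_1^2\le CQ(b)$ because $\nu(0)\ge1/8$.

By Assumption 3(b), the bracket contributes a linear functional $\mathcal L(E)$ with

$$|\mathcal L(E)|\le C\sqrt{Q(b)}\,\|E\|_{L_1(\Omega_0\times U_0)}.$$

Moreover, $\mathcal L(DV\,y)=0$ for every bounded $y(\omega,u)$ such that $y^1$ does not depend on $u$ and $y^2$ is affine in $u$. To see this, apply (11) with $E=DV\,y$ and $\zeta_b=-y(\omega,u_b)$, for which $v\equiv0$.

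*Step 4 (Eliminate the link).* Put $e=DR(V)E$ and $E^\perp=E-DV\,e$. Define on $Z$

$$\mathcal TE=\big(E^\perp,\ \Delta_ae^1,\ \Delta_a\Delta_{a'}e^2\big).$$

Take $y=(\Pi_0e^1,\Pi_1e^2)$, projecting in $u$ for each $\omega$. Then $E-DV\,y=E^\perp+DV(e-y)$. Step 3 and Lemma 2 give

$$|\mathcal L(E)|=|\mathcal L(E-DV\,y)|\le C\sqrt{Q(b)}\,\|\mathcal TE\|_{L_1(Z)}.$$

By the Hahn–Banach theorem, there is a function $\beta$ with $\|\beta\|_\infty\le C\sqrt{Q(b)}$ such that $\mathcal L(E)=\int_Z\langle\beta,\mathcal TE\rangle$ for all bounded $E$.

For a reference user and $b'\in S$, (8) gives

$$(I-DV\,DR)\,v_0=E^\perp(\omega,\theta_0),\qquad DR\,v_{b'}=e(\omega,u_{b'})+\zeta_{b'}.$$

The term $\zeta^1$ cancels in a first difference, and $\zeta^2$ cancels in the second difference over $S$. So $\mathcal TE$, evaluated at this user's point of $Z$, is a linear combination of $(v_{b'})_{b'\in S}$ with coefficients bounded by $C$. By Assumption 3(a), Lebesgue measure on $Z$ has density at most $L$ with respect to the law of that point. Therefore $\mathcal L(E)=\mathbb E[\alpha_2(X,T)v_T(X)]$ with $|\alpha_2|\le C\sqrt{Q(b)}$.

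Set $\alpha=\alpha_1+\alpha_2-w(X)\mathbf 1\{T=0\}/\mathbb P(T=0)$. This function is bounded, is supported on covered pairs, and has second moment at most $CQ(b)$. It satisfies $\mathbb E[w(v_t-v_{(0,0)})]=\mathbb E[\alpha v_T]$ for every tangent family. Applying this identity to (10) completes the proof. □

### A.5. Proof of Theorem 2

*Step 1 (Feasibility).* Let $\mathcal M_n=\{\eta\in\mathcal M:\|\mu^\eta-\mu\|_{\mathcal D}\le2n^{-2/5}\}$. With probability tending to one, $\mathcal C$ contains the truth and is contained in $\mathcal M_n$. By (7) and $p\ge3d_X$, Proposition 2 applies on $\mathcal M_n$ with $\delta=O(n^{-12/35})$. Define

$$\Phi_\eta=(H^\eta-H)(X)-\alpha(X,T)(\mu_T^\eta-\mu_T)(X).$$

Uniformly on $\mathcal M_n$, we have $\mathbb E\Phi_\eta=O(n^{-18/35})$ and $\|\Phi_\eta\|_\infty=O(\delta^{4/5})$. The functions $\mu_t^\eta$ lie in a $C^p$ ball, and $\alpha$ and $w$ are bounded. So the class $\{\Phi_\eta\}$ has sup-norm $\epsilon$-entropy $O(\epsilon^{-d_X/p})$. Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8) gives

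$$\mathbb E\sup_{\eta\in\mathcal M_n}|(\mathbb E_2-\mathbb E)\Phi_\eta|\lesssim n^{-1/2}\,\delta^{\frac45(1-d_X/(2p))}.$$

Hence $\sup_{\mathcal M_n}|\mathbb E_2\Phi_\eta|=o_p(1/(\sqrt n\log n))$. At $\gamma_i=\alpha(X_i,T_i)$, the balancing error equals $\mathbb E_2[\Phi_\eta-\Phi_{\hat\eta}]$. This choice is therefore feasible with probability tending to one. It follows that the selected weights satisfy $\mathbb E_2\gamma^2\le\mathbb E\alpha^2+o_p(1)$.

*Step 2 (Expansion).* Let $\varepsilon=Y-\mu_T(X)$. The balancing constraint, evaluated at the truth, gives

$$\hat\tau-\tau=\mathbb E_2[\gamma\varepsilon]+(\mathbb E_3-\mathbb E)H+(\mathbb E_3-\mathbb E_2)(\hat H-H)+o_p(n^{-1/2}).$$

The third term is $o_p(n^{-1/2})$, because $\hat H$ depends only on the first fold and $\|\hat H-H\|_\infty=o_p(1)$.

Condition on the first fold and on the pairs $(X_i,T_i)$ of the second, which fixes $\gamma$. After scaling by $\sqrt n$, the first two terms form a sum of independent centered variables, each of size $O(\log n/\sqrt n)$. Their total variance is

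$$\Psi_n=\mathbb E_2[\gamma^2\operatorname{Var}(Y\mid X,T)]+\operatorname{Var}H(X)\le CQ(b)+o_p(1).$$

This proves the rate. If $\operatorname{Var}H(X)>0$, the Berry–Esseen theorem gives the normal limit with $\Psi_n$ in place of $\hat\Psi$.

*Step 3 (Variance estimation).* The difference $\mathbb E_2[\gamma^2(\varepsilon^2-\operatorname{Var}(Y\mid X,T))]$ is conditionally centered, with conditional variance $O(\log^4n/n)$. Replacing $\mu$ and $H$ by their uniformly consistent estimates changes the variance estimate by $o_p(1)$, since $\mathbb E_2\gamma^2=O_p(1)$. Together with the law of large numbers on the third fold, this gives $\hat\Psi-\Psi_n=o_p(1)$ and proves (a). Part (b) follows from consistency at the finitely many combinations. □

### A.6. Verification of Assumption 2(b) and (c) for Table 1

Links may be cut off outside the relevant compact set. In each case we exhibit a smooth left inverse of $V$.

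*First row.* Take $k=0$. Any smooth link whose derivative is bounded away from zero on $U$ qualifies.

*Second row.* Take $k=2$ and $P=\{0\}$, with $\lambda$, $\theta_1$, and $\theta_2$ bounded away from zero on $\Omega$. Then (c) holds. The reciprocals $y_s=1/V_s$ satisfy

$$e^{-\theta_1}=\frac{y_{11}-y_{10}}{y_{01}-y_{00}},\qquad e^{-\theta_2}=\frac{y_{11}-y_{01}}{y_{10}-y_{00}},\qquad\frac{e^{-u}}\lambda=\frac{y_{10}-y_{00}}{e^{-\theta_1}-1},\qquad\frac1\lambda=y_{00}-\frac{e^{-u}}\lambda.$$

This proves (b). It is a form of the four-combination argument of Ye et al. (2025).

*Third row.* Take $k=3$ and $P=\{0,e_1\}$, with $\theta_{l1}<\theta_{l2}$ on $\Omega$ for $l=1,2,3$. Let $A_l$ be the invertible matrix with columns $(1,e^{\theta_{li}})^\top$. Then $V^P=A_1(e^{u_1},e^{u_2})^\top$, which gives (c). The two slices of $V$ indexed by $s_3$ are

$$N_{s_3}=A_1\operatorname{diag}(e^{u_i+s_3\theta_{3i}})A_2^\top.$$

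The ordered simple eigenvalues of $N_1N_0^{-1}$ and its normalized eigenvectors determine $\theta_3$ and $A_1$ smoothly. The matrix $A_1^{-1}N_0$ then determines $u$ and $\theta_2$, which proves (b).

*Nearby links.* These inverses are valid on a neighborhood of $\Omega\times U$. If $V'$ comes from a $C^p$-bounded link that is $C^1$-close to the given one, then $R\circ V'$ is a diffeomorphism close to the identity. After a cutoff, $(R\circ V')^{-1}\circ R$ is a left inverse of $V'$. Condition (c) is also stable under such perturbations. Both conditions therefore hold with a larger $L$. □
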